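# The price of adversarial robustness in the classification of diffusion paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations of trajectories are generated by diffusions with smooth drifts and a common additive noise. An adversary may move each trajectory by $\varepsilon$, in the supremum norm, before it is classified. It is shown that the smallest attainable error exceeds the Bayes error by an amount of order $\varepsilon$ when the difference of the drifts is a gradient field, and of order $\varepsilon^{2/3}$ when it is not. In the second case the whole trade-off between accuracy and robustness is obtained: among the rules whose error under attack is within $v$ of the Bayes error, the smallest ordinary excess error is of order $(\varepsilon/v)^2\exp\{-\Theta(v^4/\varepsilon^2)\}$.

The lower bounds apply to every classifier. The upper bounds are attained by explicit rules, under a margin condition which holds for almost every value of the prior probability.

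## 1. Introduction

*The problem. Notation*

Let $\mathcal F$ be the space of continuous functions $x:[0,1]\to\mathbb R^d$, with the norm $\|x\|=\sup_t|x(t)|$. A label $Y\in\{0,1\}$, with $p=\mathbb P\{Y=0\}\in(0,1)$, is to be predicted from the solution $X$ of

$$dX(t)=b_Y(t,X(t))\,dt+dW(t),\qquad X(0)=0,\tag{1}$$

where $W$ is a standard Brownian motion independent of $Y$. We assume throughout that $b_0$ and $b_1$ are $C^\infty$ on $[0,1]\times\mathbb R^d$, and that their Jacobians in the space variable, $Db_0$ and $Db_1$, are bounded together with all their derivatives. Affine drifts, and hence Ornstein–Uhlenbeck processes, are allowed.

A classifier is a Borel map $g:\mathcal F\to\{0,1\}$. Its ordinary and adversarial errors are

$$L(g)=\mathbb P\{g(X)\ne Y\},\qquad L_\varepsilon(g)=\mathbb P\{g(z)\ne Y\text{ for some } z \text{ with }\|z-X\|<\varepsilon\}.$$

Their infima over $g$ are the Bayes error $L^*$ and the adversarial Bayes error $L^*_\varepsilon$. Open balls are used to avoid questions of measurability. Closed balls would only change the constants.

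We write $\mu_i$ for the law of $X$ given $Y=i$, $\mathbb W$ for the Wiener measure, and $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$. The letters $c,C,n_0$ denote positive constants that depend only on the distribution of $(X,Y)$ and may change from line to line. The notation $A\asymp B$ means $cB\le A\le CB$.

*What is known for vector data*

The adversarial Bayes error is the value of an optimal transport problem (Bhagoji *et al.*, 2019; Pydi and Jog, 2021), but this problem has been solved in few models. The main ones are certain univariate families and two Gaussian populations with a common covariance, for which the optimal rule is linear; see also Dan *et al.* (2020) and Dobriban *et al.* (2023).

For general densities there is an asymptotic theory. The difference $L_\varepsilon(g)-L(g)$, called boundary error by Zhang *et al.* (2019), is $\varepsilon$ times a nonlocal perimeter (Bungert *et al.*, 2023). Under regularity conditions, $L^*_\varepsilon-L^*$ is then asymptotically linear in $\varepsilon$, and the slope is a weighted perimeter of the Bayes region (Bungert and Stinson, 2024). The slope may grow with the dimension. Indeed, Tsipras *et al.* (2019) constructed a distribution with many weak features for which no classifier is both very accurate and robust.

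*Trajectories. Three questions*

Classifiers of time series are easily attacked in practice (Ismail Fawaz *et al.*, 2019). Model (1) is a standard setting for the theory of such classifiers (Cadre, 2013; Denis *et al.*, 2020; Meng and Reiß, 2026), but that theory concerns the ordinary error.

What is known about stability is qualitative. For scalar Gauss–Markov processes, Baíllo *et al.* (2011) use an integration by parts to show that the likelihood ratio is continuous in the supremum norm. The same device appears in filtering (Clark, 1978). For $d\ge2$, stochastic integrals need not be continuous in this norm (Lyons, 1998), and likelihood methods inherit the discontinuity (Diehl *et al.*, 2016). This does not say how well the best robust rule can do. To our knowledge the following questions have remained open, even for two planar Ornstein–Uhlenbeck processes.

(a) *The order of $L^*_\varepsilon-L^*$.* Does the linear law of the finite-dimensional theory persist?

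(b) *The sampling frequency.* What is the adversarial Bayes error when the path is recorded at $m$ instants, uniformly in $m$?

(c) *The trade-off.* How much ordinary accuracy must be given up to obtain a prescribed adversarial error?

*Contributions and plan*

We answer the three questions up to constants. The answers depend on whether $b_1-b_0$ has a curl. Subsections 2.1 and 2.2 contain a formula for the variation of the likelihood ratio and the margin condition. The linear law is proved in Subsection 2.3 for the case of zero curl. Subsection 2.4 shows that any nonzero curl changes the order to $\varepsilon^{2/3}$, and to $\varepsilon^{2/3}+1/m$ for sampled paths. Subsection 2.5 covers populations with different noise matrices. Question (c) is solved in Section 3, and Section 4 gives two examples. The two longer proofs are in the appendix.

The results concern the distribution of $(X,Y)$ itself. Estimation of the drifts and state-dependent noise are not considered.

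## 2. The adversarial Bayes error for a family of diffusions

### 2.1 The likelihood ratio and its variation

The drifts have linear growth, so Girsanov's theorem applies (Karatzas and Shreve, 1991, Section 3.5). In Stratonovich form it gives $d\mu_i/d\mathbb W=e^{\Psi_i}$, where

$$\Psi_i(x)=\int_0^1b_i(t,x(t))\circ dx(t)-\int_0^1V_i(t,x(t))\,dt,\qquad V_i=\tfrac12\left(|b_i|^2+\operatorname{div}b_i\right).$$

Put $\Lambda=\log\frac{1-p}{p}+\Psi_1-\Psi_0$. The Bayes rule is $g^*=\mathbb I_{\{\Lambda>0\}}$, and

$$L(g)-L^*=\mathbb E\left[\tanh(|\Lambda(X)|/2)\,\mathbb I_{\{g(X)\ne g^*(X)\}}\right].\tag{2}$$

Stratonovich line integrals along continuous semimartingales are limits in probability of integrals along polygonal interpolations. We fix partitions, with mesh tending to zero, for which the convergence holds $\mathbb W$-a.s. We define $\Psi_i$ as the limit where it exists and as $0$ elsewhere. This Borel version gives the ordinary integrals on piecewise $C^1$ paths. Almost surely, it also gives the Stratonovich integrals for any fixed Cameron–Martin translate of $W$, and for $W$ conditioned on finitely many of its values.

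Let $\Phi$ be any of $\Psi_0,\Psi_1,\Lambda$. Up to a constant, $\Phi=\int f\circ dx-\int V\,dt$, where $(f,V)$ is $(b_0,V_0)$, $(b_1,V_1)$ or their difference. Define

$$\Omega_f=Df-(Df)^\top,\qquad G_f=\partial_tf+\nabla V .$$

The antisymmetric matrix $\Omega_f$ is bounded and has bounded derivatives. Since $\nabla V_i=(Db_i)^\top b_i+\frac12\nabla\operatorname{div}b_i$, we also have

$$|f(t,x)|+|G_f(t,x)|\le C(1+|x|),\qquad |G_f(t,x+z)-G_f(t,x)|\le C(1+|x|)|z|.\tag{3}$$

We write $\Omega=\Omega_{b_1-b_0}$ for the curl of the difference of the drifts.

**Lemma 1.** *Let $x$ and $h$ be continuous semimartingales (for instance, piecewise $C^1$ paths), and let $x_\theta=x+\theta h$. Then*

$$\Phi(x+h)-\Phi(x)=\int_0^1\left\{\Big[f(t,x_\theta)\cdot h\Big]_{t=0}^{t=1}+\int_0^1\big(\Omega_f(t,x_\theta)h\big)\circ dx_\theta-\int_0^1G_f(t,x_\theta)\cdot h\,dt\right\}d\theta .$$

PROOF: As differential forms in the variables $(t,x,h)$,

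$$\partial_\theta\big(f(t,x_\theta)\cdot dx_\theta\big)=(Df\,h)\cdot dx_\theta+f\cdot dh=d(f\cdot h)+(\Omega_fh)\cdot dx_\theta-\partial_tf\cdot h\,dt .$$

Integrate in $\theta$, and then along the path. The Stratonovich chain rule, applied to $\int_0^1f(t,x_\theta)\cdot h\,d\theta$, produces the boundary term. Finally, $V(t,x+h)-V(t,x)=\int_0^1\nabla V(t,x_\theta)\cdot h\,d\theta$. $\square$

The curl makes $\Lambda$ sensitive to small, fast loops, a standard device in rough path theory. If $d\ge2$, $\chi$ is a smooth real function and $\nu>0$, then the paths $\ell_\pm(t)=\chi(t)(\sin(\nu t)e_1\pm\cos(\nu t)e_2)$ satisfy

$$(\Omega\ell_\pm)\cdot\dot\ell_\pm=\pm\nu\chi^2\,\Omega_{12}.\tag{4}$$

### 2.2 A margin condition

The upper bounds use a weighted form of the condition of Mammen and Tsybakov (1999):

**(M)** $\quad\mathbb E\left[(1+\|X\|)^2\,\mathbb I_{\{|\Lambda(X)|\le s\}}\right]\le Cs\quad$ for all $s>0$.

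**Proposition 1.**

**a)** *For any pair of drifts, (M) holds for Lebesgue-almost every $p$.*

**b)** *If the drifts are affine in $x$ and $\Omega\not\equiv0$, then (M) holds for every $p$.*

PROOF: **a)** Consider the image under $\Psi_1-\Psi_0$ of the finite measure $(1+\|x\|)^2\,d(\mu_0+\mu_1)$. By Lebesgue's differentiation theorem, for almost every $r$ it gives mass at most $C_rs$ to $[r-s,r+s]$, for all $s>0$. Take $r=\log(p/(1-p))$.

**b)** Here each $\mu_i$ is Gaussian and equivalent to $\mathbb W$, and $\Lambda$ is a polynomial of degree two in the path. The matrix $\Omega$ depends only on $t$, and after relabelling the coordinates $\Omega_{12}>0$ on some interval. By Lemma 1, the quadratic part of $\Lambda$ at a smooth path $\ell$ vanishing at $0$ and $1$ is

$$Q(\ell)=\tfrac12\int(\Omega\ell)\cdot\dot\ell\,dt+O\Big(\int|\ell|^2dt\Big).$$

By (4), there are two loops with disjoint supports at which $Q>0$. Hence $Q$ is positive definite on their span.

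Let $k_1,k_2$ be a basis of this span which is orthonormal in the Cameron–Martin space of $\mu_i$. Under $\mu_i$ we can write $X=X'+\xi_1k_1+\xi_2k_2$, where $\xi$ is standard normal and independent of $X'$. Given $X'$, the variable $\Lambda(X)$ is a quadratic polynomial in $\xi$ with a fixed positive definite Hessian. So $\{\xi:|\Lambda|\le s\}$ has area at most $Cs$. The product of $(1+\|X\|)^2$ and the density of $\xi$ is at most $C(1+\|X'\|)^2$, which is integrable. This gives (M). $\square$

### 2.3 Drifts that differ by a gradient

If $L^*=\min(p,1-p)$, a constant rule is optimal and $L^*_\varepsilon=L^*$. We exclude this trivial case.

**Theorem 1.** *Assume that $\Omega\equiv0$, that $L^*<\min(p,1-p)$ and that (M) holds. Then $L^*_\varepsilon-L^*\asymp\varepsilon$ for $0<\varepsilon\le1$. This order is attained by a version of the Bayes rule.*

PROOF: We have $b_1-b_0=\nabla U$ for a smooth $U(t,x)$. As in Clark (1978) and Baíllo *et al.* (2011), the stochastic integral can be removed:

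$$\Lambda(x)=\log\tfrac{1-p}{p}+U(1,x(1))-U(0,x(0))-\int_0^1(\partial_tU+V_1-V_0)(t,x(t))\,dt\quad\text{a.s.}$$

Use the right-hand side to define $\Lambda$ and $g^*$ on all of $\mathcal F$. By (3), $|\Lambda(z)-\Lambda(x)|\le C\varepsilon(1+\|x\|)$ when $\|z-x\|<\varepsilon$. Splitting according to $2^k\le1+\|X\|<2^{k+1}$ and using (M), we get

$$L_\varepsilon(g^*)-L^*\le\mathbb P\{|\Lambda(X)|\le C\varepsilon(1+\|X\|)\}\le\sum_{k\ge0}C4^{-k}2^{k+1}\varepsilon\le C\varepsilon .$$

The lower bound is an isoperimetric argument, as in Fawzi *et al.* (2018). Let $2\delta=\min(p,1-p)-L^*$. It suffices to consider rules with $L(g)\le L^*+\delta$. For such a rule, since $\mu_1\ll\mu_0$, the set $A=\{g=1\}$ satisfies $c\le\mu_0(A)\le1-c$.

Borell's (1975) inequality says that enlarging a set of Wiener measure $\mathsf N(a)$ by a Cameron–Martin ball of radius $r$ gives measure at least $\mathsf N(a+r)$, where $\mathsf N$ is the standard normal distribution function. The Cameron–Martin norm dominates $\|\cdot\|$, and the map $W\mapsto X$ is Lipschitz by Gronwall's lemma. Therefore

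$$L_\varepsilon(g)-L(g)\ge p\,\mu_0\{x\notin A:\operatorname{dist}(x,A)<\varepsilon\}\ge c\varepsilon.\qquad\square$$

### 2.4 Drifts whose difference has a curl

An *$n$-grid* is a partition of $[0,1]$ whose cells have lengths between $1/n$ and $4/n$. Given an $n$-grid, let $\bar x$ be the polygonal interpolation of $x$ at its nodes. For $s\in\mathbb R$ and $w\ge0$ define

$$T(x)=\Lambda(\bar x)-s,\qquad g_{n,w,s}(x)=\begin{cases}\mathbb I_{\{T(x)>0\}}&\text{if }|T(x)|\ge w,\\ g^*(x)&\text{if }|T(x)|<w.\end{cases}\tag{5}$$

This rule decides from the nodes, and consults the Bayes rule only when they are inconclusive. For $w=0$ it uses the nodes alone. Combinations of a robust and an accurate classifier have been used in practice, for instance by Müller *et al.* (2021).

**Proposition 2.** *Assume (M). For every $n$-grid with $n\ge n_0$, every $w\in[0,1]$ and every $0<\varepsilon\le n^{-1/2}$, there is an $s$ with $|s|\le n^{-1/2}$ such that $g=g_{n,w,s}$ satisfies*

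$$L(g)-L^*\le\frac Cn\,e^{-cnw^2},\qquad L_\varepsilon(g)-L^*\le C\Big(\frac1n+w+\varepsilon\sqrt n\Big).$$

The term $1/n$ comes from the stochastic area between the nodes, whose conditional variance has this order (Clark and Cameron, 1980). The term $\varepsilon\sqrt n$ is the area swept out when a polygon of length $\sqrt n$ is moved by $\varepsilon$. The next inequality shows that no classifier can avoid both costs. It does not require (M).

**Proposition 3.** *Assume that $\Omega\not\equiv0$. There is a $c_0>0$ such that, for all $n\ge n_0$, all $0<\varepsilon\le n^{-1/2}$ and every classifier $g$,*

$$n\,e^{C\varepsilon^2n^2}\,\big(L(g)-L^*\big)+\frac{L_\varepsilon(g)-L(g)}{\varepsilon\sqrt n}\ \ge\ c_0 .\tag{6}$$

*If $g(x)$ depends only on $x(0),x(1/n),\dots,x(1)$, then $L(g)-L^*\ge c/n$.*

Both propositions are proved in the appendix. Let $L^*_{\varepsilon,m}$ be the infimum of $L_\varepsilon(g)$ over the rules that depend only on $x(0),x(1/m),\dots,x(1)$. This is the adversarial Bayes error of the sampled time series when each recorded value may be moved by less than $\varepsilon$.

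**Theorem 2.** *Assume that $\Omega\not\equiv0$ and that (M) holds. For $0<\varepsilon\le c$ and all $m\ge1$,*

$$L^*_\varepsilon-L^*\asymp\varepsilon^{2/3},\qquad L^*_{\varepsilon,m}-L^*\asymp\varepsilon^{2/3}+\frac1m .$$

*The lower bounds hold without (M).*

PROOF: Take $n=\lceil\varepsilon^{-2/3}\rceil$ in (6). Then $\varepsilon n$ is bounded and both coefficients on the left are at most $C\varepsilon^{-2/3}$. Hence $L_\varepsilon(g)-L^*\ge c\varepsilon^{2/3}$ for every $g$. The lower bound $c/m$ follows from the last part of Proposition 3, with $n=\lceil n_0\rceil m$.

Proposition 2 with $w=0$ and $n=\lceil\varepsilon^{-2/3}\rceil$ gives the first upper bound. For the second, take $w=0$ and $n=\min(m,\lceil\varepsilon^{-2/3}\rceil)$. Group the sampling intervals into blocks of between $\lceil m/n\rceil$ and $2\lceil m/n\rceil$ consecutive intervals. The blocks form an $n$-grid, so Proposition 2 applies if $n\ge n_0$. Otherwise $m<n_0$ and the bound is trivial. $\square$

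Thus, in the presence of the adversary, recording more than about $\varepsilon^{-2/3}$ values does not improve the order of the error.

### 2.5 Different noise matrices

Replace $dW$ in (1) by $\sigma_Y\,dW$, where $\sigma_0,\sigma_1$ are constant invertible matrices, and let $\Sigma_i=\sigma_i\sigma_i^\top$. If $\Sigma_0=\Sigma_1$, a linear change of coordinates leads back to (1). Theorem 1 then applies if $\Sigma_0^{-1}(b_1-b_0)$ is a gradient, and Theorem 2 applies if it is not. The remaining case is elementary.

**Proposition 4.** *If $\Sigma_0\ne\Sigma_1$, then $L^*=0$ and $\log(1/L^*_\varepsilon)\asymp\varepsilon^{-2}$ for $0<\varepsilon\le c$.*

PROOF: Choose a unit vector $u$ for which the numbers $s_i=|\sigma_i^\top u|$ differ, and let $\delta=|s_1-s_0|/4$. Let $q(x)$ be the Euclidean norm of the vector of increments of $u\cdot x$ over $n$ equal cells. Then $nq(\sigma_iW)^2/s_i^2$ is chi-square with $n$ degrees of freedom, and the drift changes $q$ by at most $Cn^{-1/2}(1+\|W\|)$. So $\mathbb P\{|q(X)-s_Y|\ge\delta\}\le Ce^{-cn}$. The adversary changes $q$ by less than $2\varepsilon\sqrt n$. With $n=\lfloor\delta^2/(4\varepsilon^2)\rfloor$, the rule that selects the $s_i$ nearest to $q$ has adversarial error at most $Ce^{-c/\varepsilon^2}$.

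Conversely, if $g$ assigns the zero path to class $1-i$, then $L_\varepsilon(g)\ge\mathbb P\{Y=i,\|X\|<\varepsilon\}$. In class $i$ the zero path is the solution driven by $k(t)=-\sigma_i^{-1}\int_0^tb_i(r,0)\,dr$. By Gronwall's lemma, the Cameron–Martin formula and the Brownian small ball estimate, this probability is at least

$$c\,\mathbb P\{\|W-k\|<c\varepsilon\}\ge c\,\mathbb P\{\|W\|<c\varepsilon\}\ge ce^{-C/\varepsilon^2}.\qquad\square$$

## 3. The trade-off between accuracy and robustness

We return to model (1). In the setting of Theorem 1, one rule minimizes $L$ and has an adversarial excess error of optimal order. When there is a curl the two aims conflict. The conflict is described by

$$\mathcal E(\varepsilon,v)=\inf\{L(g)-L^*:\ L_\varepsilon(g)\le L^*+v\}.$$

By Theorem 2, no rule satisfies the constraint when $v<c\varepsilon^{2/3}$.

**Theorem 3.** *Assume that $\Omega\not\equiv0$.*

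**a)** *If (M) holds and $C\varepsilon^{2/3}\le v\le c$, then*

$$c\,\frac{\varepsilon^2}{v^2}\exp\Big(-C\,\frac{v^4}{\varepsilon^2}\Big)\ \le\ \mathcal E(\varepsilon,v)\ \le\ C\,\frac{\varepsilon^2}{v^2}\exp\Big(-c\,\frac{v^4}{\varepsilon^2}\Big).$$

*The lower bound holds without (M).*

**b)** *There is a $c>0$ such that every sequence of classifiers with $L(g_k)\to L^*$ satisfies $\liminf_kL_\varepsilon(g_k)\ge L^*+c$ for all $\varepsilon>0$.*

PROOF: **a)** The constants defining the range of $v$ can be chosen so that $v$ is small and $v/\varepsilon$ is large. Then both values of $n$ below satisfy $n\ge n_0$, $\varepsilon\sqrt n\le1$ and $n\asymp v^2/\varepsilon^2$.

Suppose that $L_\varepsilon(g)\le L^*+v$, and take $n=\lceil(2v/(c_0\varepsilon))^2\rceil$. The second term of (6) is at most $c_0/2$. Hence $L(g)-L^*\ge\frac{c_0}{2n}e^{-C\varepsilon^2n^2}$, which is the lower bound.

For the upper bound, apply Proposition 2 with $w=\delta v$ and $n=\lceil(\delta v/\varepsilon)^2\rceil$, where $\delta$ is a small constant. If $v\ge\varepsilon^{2/3}/\delta$, then $1/n\le\delta v$. So $L_\varepsilon(g)-L^*\le4C\delta v\le v$. Since $nw^2\ge\delta^4v^4/\varepsilon^2$, the result follows.

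**b)** As $L_\varepsilon$ increases with $\varepsilon$, we may assume that $\varepsilon$ is small. Take $n=\lfloor\varepsilon^{-2}\rfloor$ in (6) and let $k\to\infty$. $\square$

Part a) shows a transition at $v\asymp\sqrt\varepsilon$. Between $\varepsilon^{2/3}$ and $\varepsilon^{1/2}$ the trade-off is polynomial, with $v^2\mathcal E\asymp\varepsilon^2$. In particular, any rule of optimal adversarial order loses order $\varepsilon^{2/3}$ on unperturbed data too. Beyond $\varepsilon^{1/2}$ the loss falls very quickly: it is below any prescribed power of $\varepsilon$ once $v$ is a large multiple of $\varepsilon^{1/2}\log^{1/4}(1/\varepsilon)$.

By part b), however, the loss cannot be removed. Every consistent learning procedure has, in the limit, an adversarial excess error bounded below by a constant that does not depend on $\varepsilon$.

Randomization does not help. Suppose that a rule outputs $1$ with probability $g(x)\in[0,1]$, and that the adversary knows $g$ but not the outcome. Its two errors are the averages over $u\in(0,1)$ of those of $\mathbb I_{\{g>u\}}$. Since (6) is linear in the errors, it remains valid.

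## 4. Two examples

*Scalar processes*

If $d=1$, every drift is a gradient. So only Theorem 1 is relevant for a common noise, however nonlinear the drifts are. This covers Brownian motions with smooth trends and scalar Ornstein–Uhlenbeck processes.

*Two planar Ornstein–Uhlenbeck processes*

Let $d=2$, $p=1/2$ and $b_i(x)=-x+(2i-1)(-x_2,x_1)$. The two populations rotate in opposite senses, and have the same distribution at each fixed time. Here

$$\Lambda(x)=2\int_0^1(x_1\,dx_2-x_2\,dx_1),\qquad\Lambda(\bar x)=2\sum_j\big(x_1(t_{j-1})x_2(t_j)-x_2(t_{j-1})x_1(t_j)\big),$$

where the $t_j$ are the nodes. Condition (M) holds by Proposition 1 b).

The Bayes rule is the sign of the Lévy area. Arbitrarily small perturbations raise its error by a fixed amount. Thresholding the area of an inscribed polygon with about $\varepsilon^{-2/3}$ vertices gives adversarial error $L^*+O(\varepsilon^{2/3})$, and no classifier attains a better order.

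## 5. Appendix

### A.1 The upper bound

Fix an $n$-grid and write $y=\bar x$. Let

$$H=\Big\{x:\ x(0)=0,\ \int_0^1|\dot y|^2dt\le Kn\Big\}.$$

For $x=X$, Gronwall's lemma bounds the integral by twice a chi-square variable with at most $nd$ degrees of freedom, plus $C(1+\|W\|^2)$. We may therefore fix $K$ so that $\mathbb P\{X\notin H\}\le Ce^{-n}$. On $H$ we have $\|y\|\le\int|\dot y|\le C\sqrt n$ and $|\dot y|\le Cn$.

The following estimate is conditional on the nodes. This is what allows us to avoid logarithmic factors.

**Lemma 2.** *For $n\ge n_0$ and $0\le\lambda\le cn$, almost surely on $\{X\in H\}$,*

$$\mathbb E\big[e^{\lambda|\Lambda(X)-\Lambda(\bar X)|}\,\big|\,\bar X\big]\le Ce^{C\lambda^2/n}.$$

PROOF: We first work under $\mathbb W$, conditionally on $y$, with any $\Phi\in\{\Psi_0,\Psi_1,\Lambda\}$. The process $B=x-y$ consists of independent Brownian bridges on the cells. On a cell of length $\tau$, its covariance operator has the eigenvalues $\tau^2/(\pi k)^2$, $k\ge1$, each with multiplicity $d$. So, if a function $q$ takes a constant value $q_j\in[0,n^2/16]$ on the $j$-th cell, of length $\tau_j$, then

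$$\mathbb E\exp\Big(\int q|B|^2dt\Big)=\prod_{j,k}\Big(1-\frac{2q_j\tau_j^2}{\pi^2k^2}\Big)^{-d/2}\le\exp\Big(\frac Cn\int q\,dt\Big).\tag{7}$$

Let $\alpha=\sqrt n+|\dot y|$. This function is constant on cells, and on $H$ it satisfies $\alpha\le Cn$ and $\int\alpha^2\le Cn$.

Apply Lemma 1 to the pair $(y,B)$. The boundary term vanishes. In the $dt$-integrals replace $y+\theta B$ by $y$, using (3). This gives

$$\Phi(x)-\Phi(y)=S_1+\int\psi(t,B)\circ dB+O\Big(\int\alpha|B|^2dt\Big),$$

where

$$S_1=\int\big\{(\Omega_f(t,y)B)\cdot\dot y-G_f(t,y)\cdot B\big\}dt,\qquad\psi(t,z)=\int_0^1\theta\,\Omega_f(t,y(t)+\theta z)\,z\,d\theta .$$

The variable $S_1$ is centred Gaussian, with variance at most $Cn^{-2}\int\alpha^2\le C/n$.

On a cell with right endpoint $r$ we have $dB=dW'-B\,dt/(r-t)$, for a Brownian motion $W'$. Antisymmetry gives $\psi(t,z)\cdot z=0$, so the drift of the bridge does not contribute to the stochastic integral. Also $|\psi|\le C|z|$ and, since $\Omega_f$ has zero trace, $|\operatorname{div}_z\psi|\le C|z|$. Hence

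$$\int\psi(t,B)\circ dB=S_2+O\Big(\int|B|\,dt\Big),\qquad S_2=\int\psi(t,B)\cdot dW',$$

and the quadratic variation satisfies $\langle S_2\rangle\le C\int|B|^2dt$. By the Cauchy–Schwarz inequality, the exponential supermartingale and (7),

$$\mathbb Ee^{\pm\lambda S_2}\le\big(\mathbb Ee^{2\lambda^2\langle S_2\rangle}\big)^{1/2}\le e^{C\lambda^2/n},\qquad 0\le\lambda\le cn .$$

Since $|B|\le n^{-1/2}+\sqrt n|B|^2$, the two remainders add up to at most $R=Cn^{-1/2}+C\int\alpha|B|^2dt$. By (7), $\mathbb Ee^{\lambda R}\le e^{C\lambda/\sqrt n}\le Ce^{C\lambda^2/n}$ for $0\le\lambda\le cn$. Hölder's inequality now yields, on $H$,

$$\mathbb E_{\mathbb W}\big[e^{\lambda|\Phi(x)-\Phi(y)|}\,\big|\,y\big]\le Ce^{C\lambda^2/n},\qquad0\le\lambda\le cn.\tag{8}$$

It remains to change the measure. Given $y$, the conditional law under $\mu_i$ has density $e^{D_i}/\mathbb E_{\mathbb W}[e^{D_i}|y]$ with respect to the conditional law under $\mathbb W$, where $D_i=\Psi_i(x)-\Psi_i(y)$. By (8) with $\lambda=2$ and Jensen's inequality, this density has a bounded second moment on $H$. The Cauchy–Schwarz inequality and (8) for $\Phi=\Lambda$ give the claim under each $\mu_i$, and hence under their mixture. $\square$

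PROOF OF PROPOSITION 2: Take $\lambda=\sqrt n$ in Lemma 2. On $H$, the conditional probability that $|\Lambda(X)-\Lambda(\bar X)|\le Cn^{-1/2}$ is then at least $1/2$. So (M) implies

$$\mathbb P\{|\Lambda(\bar X)|\le u,\ X\in H\}\le C(u+n^{-1/2}),\qquad u\ge0.\tag{9}$$

*Ordinary error.* Let $|s|\le n^{-1/2}$, and write $T=T(X)$ and $\Delta=\Lambda(X)-T$. The bound of Lemma 2 also holds for $\Delta$, with other constants. If $g(X)\ne g^*(X)$, then $|T|\ge w$ and $|\Delta|=|\Lambda(X)|+|T|$. Thus, for any $\delta>0$, the integrand in (2) is at most

$$|\Delta|\,\mathbb I_{\{|\Delta|\ge|T|\ge w\}}\le n^{-1/2}\exp\left\{\sqrt n|\Delta|+\sqrt n(|\Delta|-|T|)+\delta nw(|\Delta|-w)\right\}.$$

Apply Lemma 2 with $\lambda=2\sqrt n+\delta nw$, for which $\lambda^2/n\le8+2\delta^2nw^2$. If $\delta$ is a small constant, the conditional expectation of the right-hand side is at most $Cn^{-1/2}e^{-\sqrt n|T|}e^{-\delta nw^2/2}$ on $H$. By (9),

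$$\mathbb E\big[e^{-\sqrt n|T|}\,\mathbb I_H(X)\big]\le\sum_{k\ge1}e^{1-k}\,\mathbb P\{|T|\le kn^{-1/2},\ X\in H\}\le Cn^{-1/2}.$$

Therefore $L(g)-L^*\le Cn^{-1}e^{-\delta nw^2/2}+Ce^{-n}$. As $w\le1$, the first bound follows, for every $|s|\le n^{-1/2}$.

*Adversarial error.* Let $x\in H$ and $\|z-x\|<\varepsilon$. The polygon $h=\bar z-\bar x$ satisfies $\|h\|<\varepsilon$ and $\int|\dot h|\le2n\varepsilon\le2\sqrt n$. By Lemma 1 and (3), $|T(z)-T(x)|\le C_1\varepsilon\sqrt n$.

Put $u=w+C_1\varepsilon\sqrt n$. If $|T(x)|>u$, then $g$ is constant on the $\varepsilon$-ball around $x$. Hence

$$L_\varepsilon(g)-L(g)\le Ce^{-n}+\mathbb P\{|\Lambda(\bar X)-s|\le u,\ X\in H\}.$$

By (9), the average of the last probability over $|s|\le n^{-1/2}$ is at most

$$\min(1,u\sqrt n)\;\mathbb P\{|\Lambda(\bar X)|\le u+n^{-1/2},\ X\in H\}\le Cu .$$

Some $s$ does at least as well as the average, and this gives the second bound. $\square$

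### A.2 The lower bound

In this subsection $x$ has law $\mathbb W$ and $\Omega\not\equiv0$. After relabelling the coordinates, there are disjoint closed intervals $I,J\subset(0,1)$ of positive length, a point $x_*\in\mathbb R^d$ and constants $\kappa,\rho>0$ such that

$$\Omega_{12}(t,z)\ge\kappa\qquad\text{for } t\in I\cup J,\ |z-x_*|\le2\rho .$$

The event $E=\{|x(t)-x_*|\le\rho\text{ for all }t\in I\cup J\}$ has positive probability.

We use two perturbations. One, supported in $J$, brings the path close to the decision boundary. The other, supported in $I$, carries it across the boundary in steps smaller than $\varepsilon$.

**Lemma 3.** *There are smooth paths $\ell_u$, $0\le u\le1$, supported in $J$ and affine in $u$, a constant $K_1$, and an event $E_0\subset E$ with $\mathbb W(E_0)>0$, with the following properties.*

**a)** *For almost every $x\in E_0$ and all $0<w\le1$, the set $\{u:-2w\le\Lambda(x+\ell_u)\le-w\}$ has Lebesgue measure at least $w/K_1$.*

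**b)** *For each $u$, almost surely on $E_0$,*

$$\Psi_0(x+\ell_u)-\int\dot\ell_u\cdot dx-\tfrac12\int|\dot\ell_u|^2dt\ge-K_1 .$$

PROOF: Take the loops in (4), with $\chi\not\equiv0$ supported in $J$ and $0\le\chi\le\rho$. By Lemma 1,

$$\Lambda(x+\ell_\pm)=\Lambda(x)\pm\nu\int_0^1\theta\int_J\chi^2\,\Omega_{12}(t,x+\theta\ell_\pm)\,dt\,d\theta+R_\pm .$$

Here $R_\pm$ consists of an Itô integral with bounded integrand, a bounded Stratonovich correction and the term in $G_f$. So $\mathbb E|R_\pm|\le C$ uniformly in $\nu$. On $E$ the double integral is at least $\frac\kappa2\int\chi^2$. We can therefore fix $\nu$ so large that

$$E'=E\cap\{\Lambda(x+\ell_-)<-2,\ \Lambda(x+\ell_+)>0\}$$

has positive probability. Let $\ell_u=(1-u)\ell_-+u\ell_+$.

The processes $u\mapsto\Phi(x+\ell_u)$ have $C^1$ modifications. This needs checking only for the Itô integral $\int f(t,x+\ell_u)\cdot dx$. Its integrand has bounded first and second derivatives in $u$, so the claim follows from Taylor's formula with integral remainder and the stochastic Fubini theorem.

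Let $F(u)$ be the modification of $\Lambda(x+\ell_u)$. Let $E_0$ be the part of $E'$ on which $\sup_u|F'(u)|\le K_1$ and the continuous modification of the expression in b) is at least $-K_1$ for all $u$. For large $K_1$ we have $\mathbb W(E_0)>0$. On $E_0$ the function $F$ crosses $[-2w,-w]$ with speed at most $K_1$. By Fubini's theorem, $F(u)=\Lambda(x+\ell_u)$ for almost every $(x,u)$, and a) follows. $\square$

The second perturbation is a sign attack, in the manner of Goodfellow *et al.* (2015). It is arranged so that its effect on the measure is explicit. For each cell $[j/n,(j+1)/n]$ contained in $I$, let $\varphi_j$ be the symmetric tent function of height $1$ supported on that cell. Define

$$Z_j=\int\varphi_j\,dx\in\mathbb R^d,\qquad\zeta_j=\operatorname{sign}(Z_j\cdot e_1),\qquad h=\sum_j\zeta_j\varphi_j\,e_2 .$$

Then $\|h\|\le1$ and $\int|\dot h|^2\le4n^2$. The path $h$ depends only on the increments of the first coordinate of $x$ on $I$, and it moves only the second coordinate.

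**Lemma 4.** *Let $\gamma=\sqrt{2/(3\pi)}$. For $\Phi\in\{\Psi_0,\Lambda\}$ and $a,a'\in[0,n^{-1/2}]$,*

$$\mathbb E\left|\Phi(x+ah)-\Phi(x+a'h)-\gamma(a-a')\sqrt n\int_I(\Omega_f)_{12}(t,x(t))\,dt\right|\le C|a-a'| .$$

PROOF: Suppose first that the signs $\zeta_j$ are deterministic. Apply Lemma 1 to the pair $(x+a'h,(a-a')h)$. The integral against $dh$ vanishes, because $(\Omega_fe_2)\cdot e_2=0$. Freezing $\Omega_f$ at the left end of each cell, we obtain

$$\Phi(x+ah)-\Phi(x+a'h)=(a-a')\sum_j\zeta_j\left\{\big(\Omega_f(j/n,x(j/n))e_2\big)\cdot Z_j+r_j(\zeta_j)\right\}.\tag{10}$$

The remainder $r_j$ depends on the signs only through $\zeta_j$. It has three parts. The first is an Itô integral over one cell, whose integrand is bounded by $C(n^{-1/2}+|x(t)-x(j/n)|)$. The others are the Stratonovich correction and the term in $G_f$ on that cell. Each part has mean absolute value $O(1/n)$.

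There are finitely many sign vectors, so (10) holds almost surely for the random signs too. Moreover,

$$\mathbb E\sum_j|r_j(\zeta_j)|\le\sum_j\mathbb E\big(|r_j(1)|+|r_j(-1)|\big)\le C .$$

The vector $Z_j$ is independent of the path up to time $j/n$, and its coordinates are independent $N(0,1/(3n))$. So $\zeta_jZ_j$ has conditional mean $\gamma n^{-1/2}e_1$ and second moment $O(1/n)$. The main sum in (10) therefore differs from

$$\gamma\sqrt n\,\sum_j\frac1n(\Omega_f)_{12}(j/n,x(j/n))$$

by a martingale of bounded variance. Finally, the Riemann sum differs from the integral over $I$ by $O(n^{-1/2})$ in mean. $\square$

PROOF OF PROPOSITION 3: Let $c_1=\min(1,\gamma\kappa|I|/6)$, and set

$$a=\max(1/n,\varepsilon/2),\qquad N=\lceil2a/\varepsilon\rceil,\qquad a_k=ka/N,\qquad w=c_1a\sqrt n .$$

Then $a\le n^{-1/2}$, $w\le1$ and

$$\frac aN<\varepsilon,\qquad w^2\ge\frac{c_1^2}n,\qquad\frac Nw\le\frac4{c_1\varepsilon\sqrt n},\qquad a^2n^2\le1+\varepsilon^2n^2.\tag{11}$$

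Also $a_k\le1/n$ for all $k<N$, because either $a=1/n$ or $N=1$.

*A good event.* Let $E_1$ be the part of $E_0$ on which

$$\Lambda(x+ah)-\Lambda(x)\ge3w,\qquad\max_{k\le N}|\Psi_0(x+a_kh)-\Psi_0(x)|\le K_2,\qquad\Big|\int\dot h\cdot dx\Big|\le K_2n .$$

On $E$, the main term in Lemma 4 for $\Phi=\Lambda$ and $a'=0$ is at least $6w$. So the first condition fails on a subset of $E$ of probability at most $Ca/w\le Cn^{-1/2}$.

The maximum in the second condition is bounded by the sum of the $N$ successive absolute increments. By Lemma 4, this sum has mean at most $Ca\sqrt n\le C$.

Given the first coordinate of $x$, the integral in the third condition is centred normal with variance at most $4n^2$.

Hence $\mathbb W(E_1)\ge\mathbb W(E_0)/2$, for a large constant $K_2$ and all $n\ge n_0$.

*Change of variables.* Let $z_k=z_k(x,u)=x+\ell_u+a_kh$. Since $I$ and $J$ are disjoint,

$$\Phi(z_k)=\Phi(x+\ell_u)+\Phi(x+a_kh)-\Phi(x)\quad\text{a.s.}\tag{12}$$

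Apply the Cameron–Martin formula to the shift $a_kh$, conditionally on the first coordinate of $x$. Then apply it to the shift $\ell_u$, which changes neither $h$ nor $\int\dot h\cdot dx$. For every Borel set $A$ we get

$$\mu_0(A)=\mathbb E\Big[\mathbb I_A(z_k)\exp\Big\{\Psi_0(z_k)-\int\dot\ell_u\cdot dx-\frac12\int|\dot\ell_u|^2-a_k\int\dot h\cdot dx-\frac{a_k^2}2\int|\dot h|^2\Big\}\Big].$$

By (12) and Lemma 3 b), the exponent is at least $-K_1-K_2-K_2a_kn-2a_k^2n^2$ on $E_1$. Thus, for all $u$ and $k$,

$$\mathbb W\{x\in E_1:\ z_k(x,u)\in A\}\le Ce^{Ca_k^2n^2}\mu_0(A).\tag{13}$$

*Crossing the boundary.* Define

$$A_1=\{z:\ g(z)\ne g^*(z),\ |\Lambda(z)|\ge w\},\qquad A_2=\{z:\ g(z)=0,\ \operatorname{dist}(z,\{g=1\})<\varepsilon\}.$$

By (2) and the definition of $L_\varepsilon$,

$$L(g)-L^*\ge cw\,\mu_0(A_1),\qquad L_\varepsilon(g)-L(g)\ge p\,\mu_0(A_2).\tag{14}$$

Let $S$ be the set of pairs $(x,u)\in E_1\times[0,1]$ with $-2w\le\Lambda(z_0)\le-w$. By Lemma 3 a), its product measure is at least $cw$. By (12), $\Lambda(z_N)\ge w$ almost everywhere on $S$.

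For such a pair, suppose that neither $z_0$ nor $z_N$ is in $A_1$. Then $g(z_0)=0$ and $g(z_N)=1$, so $g(z_k)=0$ and $g(z_{k+1})=1$ for some $k<N$. As $\|z_{k+1}-z_k\|<\varepsilon$, this $z_k$ lies in $A_2$.

Therefore, up to a null set, $S$ is covered by the events $\{z_0\in A_1\}$, $\{z_N\in A_1\}$ and $\{z_k\in A_2\}$, $k<N$. Integrating (13) over $u$, and recalling that $a_kn\le1$ for $k<N$, we obtain

$$cw\le Ce^{Ca^2n^2}\mu_0(A_1)+CN\mu_0(A_2).\tag{15}$$

Dividing by $w$ and using (14) and (11) gives (6).

Finally, suppose that $g$ depends only on the values at the points $j/n$. Since $h$ vanishes at these points, $g(z_0)=g(z_N)$, and the term in $A_2$ can be dropped from (15). Taking $\varepsilon=1/n$ gives $L(g)-L^*\ge cw^2\ge c/n$. $\square$

## References

Baíllo, A., Cuevas, A. and Cuesta-Albertos, J.A. (2011). Supervised classification for a family of Gaussian functional models. *Scand. J. Statist.* **38**, 480–498.

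Bhagoji, A.N., Cullina, D. and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. *Adv. Neural Inf. Process. Syst.* **32**.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

Bungert, L., García Trillos, N. and Murray, R. (2023). The geometry of adversarial training in binary classification. *Inf. Inference* **12**, 921–968.

Bungert, L. and Stinson, K. (2024). Gamma-convergence of a nonlocal perimeter arising in adversarial machine learning. *Calc. Var. Partial Differential Equations* **63**.

Cadre, B. (2013). Supervised classification of diffusion paths. *Math. Methods Statist.* **22**, 213–225.

Clark, J.M.C. (1978). The design of robust approximations to the stochastic differential equations of nonlinear filtering. In *Communication Systems and Random Process Theory*, 721–734. Sijthoff and Noordhoff.

Clark, J.M.C. and Cameron, R.J. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. *Lecture Notes in Control and Inform. Sci.* **25**, 162–171.

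Dan, C., Wei, Y. and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *Int. Conf. Machine Learning*.

Denis, C., Dion, C. and Martinez, M. (2020). Consistent procedures for multiclass classification of discrete diffusion paths. *Scand. J. Statist.* **47**, 516–554.

Diehl, J., Friz, P. and Mai, H. (2016). Pathwise stability of likelihood estimators for diffusions via rough paths. *Ann. Appl. Probab.* **26**, 2169–2192.

Dobriban, E., Hassani, H., Hong, D. and Robey, A. (2023). Provable tradeoffs in adversarially robust classification. *IEEE Trans. Inform. Theory* **69**.

Fawzi, A., Fawzi, H. and Fawzi, O. (2018). Adversarial vulnerability for any classifier. *Adv. Neural Inf. Process. Syst.* **31**.

Goodfellow, I., Shlens, J. and Szegedy, C. (2015). Explaining and harnessing adversarial examples. *Int. Conf. Learning Representations*.

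Ismail Fawaz, H., Forestier, G., Weber, J., Idoumghar, L. and Muller, P.-A. (2019). Adversarial attacks on deep neural networks for time series classification. *Int. Joint Conf. Neural Networks*.

Karatzas, I. and Shreve, S.E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

Lyons, T. (1998). Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* **14**, 215–310.

Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27**, 1808–1829.

Meng, S. and Reiß, M. (2026). Fast rates for the classification of Ornstein–Uhlenbeck paths. arXiv:2610.39726.

Müller, M.N., Balunović, M. and Vechev, M. (2021). Certify or predict: boosting certified robustness with compositional architectures. *Int. Conf. Learning Representations*.

Pydi, M.S. and Jog, V. (2021). Adversarial risk via optimal transport and optimal couplings. *IEEE Trans. Inform. Theory* **67**, 6031–6052.

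Tsipras, D., Santurkar, S., Engstrom, L., Turner, A. and Madry, A. (2019). Robustness may be at odds with accuracy. *Int. Conf. Learning Representations*.

Zhang, H., Yu, Y., Jiao, J., Xing, E., El Ghaoui, L. and Jordan, M. (2019). Theoretically principled trade-off between robustness and accuracy. *Int. Conf. Machine Learning*.
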